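\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{oss}[thm]{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf A restart procedure for combinatorial optimization that converges without assumptions and at the optimal rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an iterative procedure that learns the best restart time of a meta-heuristic algorithm from independent executions, knowing neither the failure probability nor the optimal fitness value. Palmigiani and Sebastiani proved that a procedure of this kind converges almost surely. Their theorem needs three hypotheses on the failure probability, gives no rate, and its limit minimizes only an upper bound on the expected optimization time. For the new procedure, and for every underlying algorithm, the expected optimization time under the proposed restart time converges almost surely to its true infimum $\ell$. We also determine the worst-case speed of convergence, including the leading constant. For large $\ell$, small $\eps$ and small $\delta\ge e^{-\ell}$, with probability at least $1-\delta$ all restart times proposed after $(1+o(1))\,\eps^{-2}\ell\ln\ell\,\ln(1/\delta)$ computation steps are optimal within a factor $1+\eps$. No procedure has a leading constant below one, even if it is told the optimal fitness value. Procedures that keep all executions at equal length, as the earlier one does, need at least order $\ell^2$ steps in the worst case.
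\end{abstract}

\section{Introduction}

In a combinatorial optimization problem one looks for a minimum of a fitness function $f$ on a finite set. Large instances are usually attacked with a stochastic meta-heuristic algorithm (MHA), such as simulated annealing or an ant colony method. An execution of an MHA may remain for a very long time near a suboptimal point. A common remedy is to abandon it after $t$ steps and begin an independent one. The gain depends strongly on the \emph{restart time} $t$, and the best choice is not known in advance.

Let $f_m$ be the least fitness value that the MHA reaches with positive probability. This is the global minimum whenever the MHA is able to solve the problem. Let $\tau\in\{1,2,\dots\}\cup\{\infty\}$ be the first time at which an execution reaches $f_m$. For real $t\ge0$ put
$$
p(t)=\PP(\tau>t),\qquad F(t)=1-p(t),\qquad m(t)=\EE[\min(\tau,t)]=\int_0^tp(s)\,ds .
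$$
With integer restart time $t$, the expected time to reach $f_m$ is
$$
L(t)=\frac{m(t)}{F(t)},\qquad\text{and we set}\qquad \ell=\inf_{t\in\mathbb N}L(t)\in[1,\infty).
$$
Luby, Sinclair and Zuckerman \cite{LSZ} showed that no sequence of restart times does better than $\ell$. They also gave a universal sequence with expected time of order $\ell\ln\ell$. Refinements and variants appear in \cite{Scaman,AH}. These schedules do not identify a good restart time. In \cite{GS,CES} restart times are learned with bandit methods. In particular, \cite{CES} proves regret bounds relative to a set of restart times fixed beforehand. Both works require that a successful execution can be recognized. In \cite{Streeter} optimal rules are computed from a known distribution of executions. Allocation of effort with an unknown optimal value is studied in \cite{GK,Bae}, where performance is measured by the fitness attained.

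The closest work is that of Palmigiani and Sebastiani \cite{PS}. Their restart procedure (RP) replaces $f_m$ by the best value seen so far. It maintains $r_k$ replications of a common length $T_k$, and increases one of these numbers at each iteration. Its criterion is
$$
g(t)=\big[(1-p(t)^{1/t})\,p(t)\big]^{-1},
$$
which comes from an upper bound on the expected optimization time. The main theorem of \cite{PS} assumes that
\begin{enumerate}
\item[(H1)] $p(t)\to0$ as $t\to\infty$;
\item[(H2)] $g$ has a single minimum point $t_m$ and decreases strictly up to it;
\item[(H3)] $p(1)<1$.
\end{enumerate}
It concludes that, almost surely, the estimated failure probabilities converge on an initial time interval and the estimated restart time converges to $t_m$. The efficiency of the RP is left open there. Moreover, $t_m$ can be far from optimal. Take $0<\alpha\le1/2$, $p(1)=1-\alpha$ and $p(t)=\alpha^t$ for integers $t\ge2$. Then $g(t)=\alpha^{-t}/(1-\alpha)$, so (H1)--(H3) hold with $t_m=1$. However, $L(1)=1/\alpha$ while $L(2)\le2$.

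Here we introduce a \emph{staircase restart procedure} (SRP), whose replications have unequal lengths. Its $k$-th iteration proposes a restart time $\hat\sigma_k$. As in \cite{PS}, cost is measured in \emph{pseudo-time}, the total number of MHA steps executed. Let $N_\eps$ be the pseudo-time at the end of the first iteration $k$ such that $L(\hat\sigma_i)\le(1+\eps)\ell$ for all $i\ge k$. We prove, with no hypothesis on $p$, that $L(\hat\sigma_k)\to\ell$ almost surely. We also prove that, with probability at least $1-\delta$,
\begin{equation}\label{headline}
N_\eps\le(1+\theta)\,\frac{\ell\ln\ell}{\eps^2}\,\ln\frac1\delta .
\end{equation}
Here $\theta>0$ is arbitrary, $\delta\ge e^{-\ell}$, and $\ell$, $1/\eps$, $1/\delta$ exceed a constant depending only on $\theta$ (Theorem \ref{main}). The SRP is not given $f_m$, $\ell$, $\eps$ or $\delta$. It also estimates $p$ and the minimum point of $g$ consistently, so the conclusions of \cite{PS} are obtained without (H1)--(H3). Section \ref{comparison} shows that no procedure can replace $1+\theta$ by $1-\theta$ in (\ref{headline}). It also shows that the RP can need order $\ell^2$ steps, even under (H1)--(H3).

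Several ingredients come from earlier work. The search over powers of two is that of \cite{LSZ}, and the best-so-far target is that of \cite{PS}. Our tournaments are a fixed-budget form of median elimination \cite{EMM}. For independent bandit arms, Hassidim, Kupfer and Singer \cite{HKS} obtained a leading constant, sharp among elimination algorithms, by spending nearly all samples on a first selection round. We follow that plan. The main new ingredient is the choice of the replication lengths (Lemma \ref{design}). It uses a least concave majorant, a device familiar from monotone density estimation \cite{Gren}, here taken with respect to the \emph{square} of time.

\section{The procedure}

Let $Y_i(t)$ be the best fitness value found by replication $i$ up to time $t$. Given a target value, the replication \emph{succeeds} at the first time $\tau_i$ at which $Y_i(t)$ is at most the target. Every experiment or test below uses new independent replications. Ties are resolved in favour of the smallest index.

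The SRP has two parameters, $\eta\in(0,1/10]$ and $\gamma\in(0,1]$. Let $B=\lceil e^{1/\eta}\rceil$, and let $J$ be the least integer with $(1+\eta)^{-J}\le\eta$. Restart times are grouped in \emph{blocks} $I_j=\{B^{j-1},\dots,B^j\}$, $j\ge1$. The quantity to be maximized is $\rho(t)=F(t)/m(t)=1/L(t)$.

A \emph{design} for $I_j$ is a nonincreasing probability vector $w$ on $\{1,\dots,B^j\}$ with $w(s)\ge\eta B^{-j}$ for all $s$. The \emph{experiment} with design $w$ and budget $b$ executes the $s$-th step of replications $1,\dots,r(s)$, where $r(s)=\lfloor bw(s)\rfloor$. It costs at most $b$. For $t\le B^j$ it gives the estimates
\begin{equation}\label{estimates}
\hat F(t)=\sum_{s=1}^t\frac{\#\{i\le r(s):\tau_i=s\}}{r(s)},\qquad
\hat m(t)=t-\sum_{s=1}^{t-1}\hat F(s),\qquad
\hat\rho(t)=\frac{\hat F(t)}{\hat m(t)} .
\end{equation}
Terms with $r(s)=0$ are omitted, and $\hat\rho(t)=+\infty$ if $\hat m(t)\le0$. The \emph{score} of the block is $\max_{t\in I_j}\hat\rho(t)$.

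A \emph{pilot} is an experiment with the uniform design. Let $\tilde F$ be its estimate of $F$. Form the least concave majorant of the points
$$
(0,0)\qquad\text{and}\qquad\big(t^2,\tilde F(t)\big),\quad t\in I_j .
$$
Let $a(s)\ge0$ be its slope between the abscissas $(s-1)^2$ and $s^2$, and let $S=\sum_{s=1}^{B^j}a(s)$. The \emph{fitted design} is
$$
w(s)=(1-\eta)\,\frac{a(s)}{S}+\eta B^{-j},
$$
or the uniform design if $S=0$.

A \emph{tournament} with budget $d$ selects one of $M$ candidates, given a test that assigns a score to a candidate within a prescribed budget. In round $q=0,1,\dots,\lceil\log_2M\rceil$ there are $\lceil M/2^q\rceil$ candidates. Each is tested with budget $\frac d{8M}(3/2)^q$, and the better half, rounded up, is kept. The last round tests a single candidate, the \emph{winner}. In these rounds $\lceil M/2^q\rceil\le2M/2^q$, so the cost is at most $\frac d4\sum_q(3/4)^q\le d$.

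Finally, put
$$
d_k=3(1+\eta)^k,\qquad D_k=\{2^j:\ j\ge0,\ 2^j<d_k\},\qquad x_k=\eta d_k/|D_k|,
$$
and, for $k\ge J$,
$$
W_k=\{k-J+1,\dots,k\},\qquad n_k=\sum_{i\in W_k}d_i .
$$
Iteration $k=1,2,\dots$ of the SRP consists of the following steps.

\begin{enumerate}
\item \textbf{Search.} For each $t\in D_k$, execute $\lfloor x_k/t\rfloor$ replications of length $t$. The best fitness value seen so far is the target for the whole iteration.

\item \textbf{Scale.} Hold a tournament on $D_k$ with budget $\eta d_k$. The test of $t$ with budget $b$ executes $\lfloor b/t\rfloor$ replications of length $t$. Its score is the fraction of successes divided by $t$, or $0$ if $b<t$. If $\hat\mu$ is the last score, set $\hat\ell_k=\min(2/\hat\mu,d_k)$. Let $K_k$ be the number of $j\ge1$ with $B^j\le\eta\hat\ell_k/80$.

\item \textbf{Pilots.} For each $j\le K_k$, run a pilot for $I_j$ with budget $\eta d_k/K_k$.

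\item \textbf{Main experiments.} For each $j\le K_k$, run an experiment for $I_j$ with the fitted design and budget $d_k/K_k$. Call its estimate $\hat F_{k,j}$. If $k<J$, set $\hat\sigma_k=1$ and end the iteration.

\item \textbf{Short restart times.} Let $K=\min_{i\in W_k}K_i$. For each $j\le K$, compute the score of $I_j$ from the pooled estimate $\sum_{i\in W_k}(d_i/n_k)\hat F_{i,j}$. Keep the $M=\lceil\gamma K\rceil$ blocks with the highest scores. Hold a tournament on them with budget $\eta d_k$, using experiments with the uniform design as tests. Propose the time $t'$ of the winning block that maximizes $\hat\rho$ in the last test, with score $\hat\rho(t')$.

\item \textbf{Long restart times.} Start $R=\lfloor\eta d_k/(2\hat\ell_k)\rfloor$ replications and advance them together, halting each one when it succeeds. Stop at time $T=\lceil\hat\ell_k\ln d_k\rceil$, or earlier if one more time step would bring the cost above $\eta d_k$. For each time $t$ reached, let $\hat F(t)$ and $\hat m(t)$ be the averages of $1_{\{\tau_i\le t\}}$ and of $\min(\tau_i,t)$. Among the times $t\ge B^K$ reached, propose the maximizer $t''$ of $\hat\rho=\hat F/\hat m$, with score $\hat\rho(t'')$.

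\item \textbf{Output.} Let $\hat\sigma_k$ be the one of $t',t''$ with the higher score. If Step 5 or Step 6 has no candidates, it proposes the time $1$ with score $0$.
\end{enumerate}

The quantities considered in \cite{PS} can be estimated from Step 1 at no extra cost. When $x_k\ge1$, let $T_k$ be the largest power of two not exceeding $\sqrt{x_k}$. For $t\le T_k$, let $\hat p_k(t)$ be the fraction of the Step 1 replications of length $T_k$ that have not succeeded by time $t$. Let $g_k$ be the function $g$ with $\hat p_k$ in place of $p$, and let $\hat t_k$ be a global minimum point of $g_k$ on $\{1,\dots,T_k\}$.

\section{SRP convergence}

In this section $c$ and $C$ denote positive constants that depend only on $\eta$ and may change from line to line. The constants implicit in $O(\eta)$ are absolute. In the lemmas the target is $f_m$.

\begin{oss}\label{cost}
Iteration $k$ costs at most $(1+5\eta)d_k$. For $k\ge J$, the definition of $J$ gives $\sum_{i\le k}d_i\le n_k/(1-\eta)$, and $d_i\ge\eta^2n_k/2$ for $i\in W_k$. Hence iteration $k$ ends by pseudo-time $(1+5\eta)n_k/(1-\eta)$. Also, $n_{k+1}=(1+\eta)n_k$.
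\end{oss}

The first lemma takes the place of hypotheses on $p$. It uses only the definition of $\ell$.

\begin{lemma}\label{shape}
For every MHA the following statements hold.
\begin{enumerate}
\item For real $t\ge0$, we have $F(t)\le m(t)/\ell\le t/\ell$ and $m(t)\ge t/(1+t/\ell)$.
\item There is a power of two $t\le8\ell$ with $F(t)/t\ge1/(20\ell)$.
\item If $t,\Delta\ge0$ are real and $m(t)\le(1+\Delta)\ell$, then $\EE[\min(\tau,t)^2]\le2\ell^2+2\Delta\ell t$.
\item For every integer $T\ge\ell$, we have $\max_{1\le t\le T}\rho(t)\ge(1-e^{1-T/\ell})/\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
$\mathbf{1.}$ For integer $t$, the inequality $F(t)\le m(t)/\ell$ follows from the definition of $\ell$. It extends to real $t$ because $F(t)=F(\lfloor t\rfloor)$. Moreover, $t\ge m(t)\ge tp(t)\ge t(1-m(t)/\ell)$.

$\mathbf{2.}$ Choose $s$ with $L(s)\le2\ell$. If $s\le4\ell$, then $F(s)/s\ge m(s)/(2\ell s)\ge1/(10\ell)$ by point 1. Otherwise $p(4\ell)\le m(s)/(4\ell)\le1/2$, so $F(4\ell)/(4\ell)\ge1/(8\ell)$. In both cases, round $\min(s,4\ell)$ up to a power of two.

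$\mathbf{3.}$ For $0\le s\le t$ let $\psi(s)=m(t)-m(s)-\Delta\ell$. By point 1, $\psi(s)\le\ell-\ell F(s)=\ell p(s)$, and $p=-\psi'$ almost everywhere. Thus $e^{s/\ell}\psi(s)$ is nonincreasing. Since $\psi(0)\le\ell$,
\begin{equation}\label{tail}
m(t)-m(s)\le\ell\,(\Delta+e^{-s/\ell}),\qquad0\le s\le t .
\end{equation}
Now use $\EE[\min(\tau,t)^2]=2\int_0^t(m(t)-m(s))\,ds$.

$\mathbf{4.}$ We may assume that $L>\ell$ on $\{1,\dots,T\}$. Then for each $\Delta>0$ there is $t>T$ with $m(t)\le L(t)\le(1+\Delta)\ell$. By (\ref{tail}),
$$
\ell p(T)\le m(t)-m(T-\ell)\le\ell\,(\Delta+e^{1-T/\ell}).
$$
Letting $\Delta\to0$ gives $p(T)\le e^{1-T/\ell}$ and $m(T)\le\ell$.
\end{proof}

The next two inequalities are standard; see \cite{Maurer} for the first and \cite{LT} for the tools behind the second.

\begin{lemma}\label{conc}
Let $(V_i,U_i)$ be finitely many independent pairs, with $V_i\in[0,a]$, $U_i\in[0,\infty]$ and $\sum_i\EE V_i^2\le v$. Let
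$$
Z=\sup_t\Big|\sum_i\big(V_i1_{\{U_i\le t\}}-\EE[V_i1_{\{U_i\le t\}}]\big)\Big| .
$$
For every $x>0$,
\begin{enumerate}
\item $\PP\big(\sum_i(V_i-\EE V_i)\le-x\big)\le\exp(-x^2/(2v))$;
\item $\PP(Z\ge x)\le4\exp\big(-\min\{x^2/(16v),\,x/(4a)\}\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
$\mathbf{1.}$ Since $e^{-z}\le1-z+z^2/2$ for $z\ge0$, we have $\EE\exp(-\lambda\sum_i(V_i-\EE V_i))\le e^{\lambda^2v/2}$ for $\lambda>0$. Apply Markov's inequality with $\lambda=x/v$.

$\mathbf{2.}$ Let $\xi_i$ be independent uniform signs. Given the pairs, the sums $\sum_i\xi_iV_i1_{\{U_i\le t\}}$ are partial sums of independent symmetric variables, taken in the order of the $U_i$. By L\'evy's inequality, the tail of their largest modulus is at most twice the tail of the modulus of the full sum. Hence, by symmetrization, for $0<\lambda\le1/(2a)$,
$$
\EE e^{\lambda Z}\le\EE e^{2\lambda\sup_t|\sum_i\xi_iV_i1_{\{U_i\le t\}}|}
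\le2\,\EE e^{2\lambda|\sum_i\xi_iV_i|}
\le4\prod_i\EE\cosh(2\lambda V_i)\le4e^{4\lambda^2v}.
$$
The last step uses $\cosh z\le1+z^2$ for $|z|\le1$. Take $\lambda=\min\{x/(8v),1/(2a)\}$.
\end{proof}

The following lemma is responsible for the leading constant. The sum it bounds controls the variance of $\hat F(t)$. The fixed design proportional to $1/\max(s,B^{j-1})$ would give about twice this bound when $\PP(\tau=t)=t/\ell$.

\begin{lemma}\label{design}
If a pilot for $I_j$ satisfies $\max_{s\le B^j}|\tilde F(s)-F(s)|\le\eta B^{j-2}/\ell$, then the fitted design satisfies
\begin{equation}\label{gooddesign}
\sum_{s=1}^t\frac{\PP(\tau=s)}{w(s)}\le(1+O(\eta))\,\frac{t^2\ln B}{2\ell}\qquad\text{for all }t\in I_j .
\end{equation}
\end{lemma}

\begin{proof}
Let the vertices of the majorant have abscissas $t_i^2$, where $0=t_0<t_1<\dots<t_q=B^j$ and $t_1\ge B^{j-1}$. Then
$$
S=\sum_{i=1}^q\frac{\tilde F(t_i)-\tilde F(t_{i-1})}{t_i+t_{i-1}} .
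$$
The weights $1/(t_i+t_{i-1})$ decrease with $i$, and $\tilde F(t_i)\le(1+\eta)t_i/\ell$ by Lemma \ref{shape}. Summation by parts, together with $(z-1)/(z+1)\le\frac12\ln z$ for $z\ge1$, gives
\begin{equation}\label{Sbound}
S\le\frac{1+\eta}{\ell}\sum_{i=1}^q\frac{t_i-t_{i-1}}{t_i+t_{i-1}}\le\frac{1+\eta}{\ell}\Big(1+\frac12\ln B\Big).
\end{equation}

Both $a$ and $w$ are constant on each interval $(t_{i-1},t_i]$. For $t\in I_j$ in this interval, the majorant property gives $\tilde F(t)-\tilde F(t_{i-1})\le a(t)(t^2-t_{i-1}^2)$. Since $a/w\le S/(1-\eta)$, adding over the intervals yields
$$
\sum_{s=1}^t\frac{\tilde F(s)-\tilde F(s-1)}{w(s)}\le\frac{St^2}{1-\eta},\qquad t\in I_j .
$$
The function $1/w$ is nondecreasing. By another summation by parts, replacing $\tilde F$ with $F$ changes the left side by at most
$$
\frac{2\max_{s\le B^j}|\tilde F(s)-F(s)|}{w(t)}\le\frac{2B^{2j-2}}{\ell}\le\frac{2t^2}{\ell}.
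$$
The claim follows from (\ref{Sbound}) and $\ln B\ge1/\eta$.
\end{proof}

\begin{lemma}\label{pool}
Let $B^j\le\eta\ell$ and $0<y\le1$. Consider finitely many independent experiments for $I_j$. Suppose that the $i$-th has a fixed design $w_i$ and budget at least $b_i$, where $b_i\ge\ell/\eta$, and call its estimate $\hat F_i$. Put $b=\sum_ib_i$ and $\hat F=\sum_i(b_i/b)\hat F_i$, and define $\hat m,\hat\rho$ from $\hat F$ as in (\ref{estimates}).
\begin{enumerate}
\item Each of the events
$$
\Big\{\max_{s\le B^j}|\hat F(s)-F(s)|>yB^j/\ell\Big\},\qquad\Big\{\max_{t\in I_j}|\hat\rho(t)-\rho(t)|>y/\ell\Big\}
$$
has probability at most $4e^{-cy^2b/\ell}$. For a single experiment this holds for every budget $b>0$.
\item If all the $w_i$ satisfy (\ref{gooddesign}), then for each $t\in I_j$
$$
\PP\big(\hat\rho(t)<\rho(t)-y/\ell\big)\le\exp\Big(-(1-O(\eta))\frac{y^2b}{\ell\ln B}\Big).
$$
\end{enumerate}
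\end{lemma}

\begin{proof}
Since $b_iw_i(s)\ge1/\eta$, the $i$-th experiment has $r_i(s)\ge(1-\eta)b_iw_i(s)$. Index all replications by $\nu$. If replication $\nu$ belongs to experiment $i$ and succeeds before it is stopped, let $V_\nu=b_i/(b\,r_i(\tau_\nu))$. Otherwise let $V_\nu=0$. The pairs $(V_\nu,\tau_\nu)$ are independent, $\hat F(t)=\sum_\nu V_\nu1_{\{\tau_\nu\le t\}}$, and $\EE\hat F(t)=F(t)$. Moreover,
\begin{equation}\label{second}
\sum_\nu\EE\big[V_\nu^21_{\{\tau_\nu\le t\}}\big]\le\frac1{(1-\eta)b}\sum_i\frac{b_i}b\sum_{s=1}^t\frac{\PP(\tau=s)}{w_i(s)} .
\end{equation}

$\mathbf{1.}$ Apply Lemma \ref{conc} with $a=2B^j/(\eta b)$ and $v=aB^j/\ell\ge aF(B^j)$. The first event has probability at most $4\exp(-\eta y^2b/(32\ell))$. For a single experiment with $b<\ell/\eta$ this number exceeds one, so the bound still holds.

Let $E=\max_{s\le B^j}|\hat F(s)-F(s)|$ and suppose that $E\le yB^{j-1}/(4\ell)$. For $t\in I_j$ we have $|\hat m(t)-m(t)|\le tE\le\eta t$ and $m(t)\ge t/(1+\eta)$. Hence $\hat m(t)\ge t/2$. The identity
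\begin{equation}\label{ratio}
\hat\rho-\rho=\frac{(\hat F-F)-\rho\,(\hat m-m)}{\hat m}
\end{equation}
then gives $|\hat\rho(t)-\rho(t)|\le4E/t\le y/\ell$. So the bound for the second event follows from that for the first, with $y/(4B)$ in place of $y$.

$\mathbf{2.}$ Let $\mu=\rho(t)-y/\ell$. We may assume $\mu>0$. The event $\hat\rho(t)<\mu$ implies that
$$
\hat F(t)-\mu\hat m(t)=\sum_\nu V_\nu1_{\{\tau_\nu\le t\}}\big(1+\mu(t-\tau_\nu)\big)-\mu t
$$
is negative. The mean of this variable is $m(t)y/\ell\ge ty/((1+\eta)\ell)$. The terms of the sum are nonnegative, and $\mu t\le\eta$. By (\ref{second}) and (\ref{gooddesign}), their second moments add up to at most $(1+O(\eta))\,t^2\ln B/(2\ell b)$. Point 1 of Lemma \ref{conc} completes the proof.
\end{proof}

\begin{lemma}\label{tour}
Suppose that each of the $M$ candidates of a tournament with budget $d$ has a real \emph{value}. Suppose that each test has a random \emph{error}, which is at least the distance between its score and the value. Assume that a test with budget $b$ satisfies
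\begin{equation}\label{test}
\PP(\mathrm{error}>y/\ell)\le4e^{-cy^2b/\ell}\qquad(b>0,\ 0<y\le1).
\end{equation}
Then for $0<y\le1$, outside an event of probability at most $Ce^{-cy^2d/(M\ell)}$, the value of the winner is within $y/\ell$ of the largest value and the last test has error at most $y/\ell$.
\end{lemma}

\begin{proof}
Let $y_q=\frac y{20}(0.9)^q$, so that $\sum_q2y_q=y$. Call a test in round $q$ bad if its error exceeds $y_q/\ell$. Given the earlier rounds, this has probability at most $\pi_q=4\exp(-z\cdot1.215^q)$, where $z=cy^2d/(3200M\ell)$.

Suppose that the largest value present drops by more than $2y_q/\ell$ in round $q$. Then either the test of the best candidate is bad, or the tests of all survivors are bad. The survivors are at least half of the candidates. By Markov's inequality, the two possibilities have total probability at most $3\pi_q$. Including the last test, the exceptional probability is at most $3\sum_q\pi_q$. This is at most $Ce^{-z}$ for $z\ge1$. For $z<1$ the claim is trivial.
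\end{proof}

\begin{thm}\label{oneiter}
There are $\gamma\in(0,1]$ and $C_1\ge1$, depending only on $\eta$, with the following property. For every MHA, every $k\ge J$ and every $0<\eps\le\eta$,
$$
\PP\big(L(\hat\sigma_k)>(1+\eps)\ell\big)\le C_1e^{-(1-O(\eta))\Phi(n_k)},\qquad
\Phi(n)=\frac{\eps^2n}{\ell\,(\ln\ell+C_1+C_1\eps\ln n)} .
$$
\end{thm}

\begin{proof}
Write
$$
n=n_k,\qquad y=\frac{\eps}{(1+\eps)(1+5\eta)},\qquad u=\eta y .
$$
Let $A$ be a large constant, chosen after $\gamma$ and before $C_1$. We may assume that
\begin{equation}\label{large}
\eps^2n\ge A\ell\,(\ln\ell+1+\eps\ln n),
\end{equation}
since otherwise the claim is trivial for $C_1\ge e^A$. In particular, $n\ge A\ell\ln n$. Call an event \emph{negligible} if its probability is at most
$$
C\exp\Big(-c\min\Big\{\frac{\eps^2n}{\ell},\frac{\eps n}{\ell\ln n}\Big\}\Big).
$$
This is at most $Ce^{-\Phi(n)}$ once $C_1$ is large.

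\emph{Target and scale.} Let $t$ be the power of two given by point 2 of Lemma \ref{shape}. For $i\in W_k$, Remark \ref{cost} and (\ref{large}) give $x_i\ge cn/\ln n\ge8\ell$. Hence $t\in D_i$, and Step 1 of iteration $i$ misses $f_m$ with probability at most
\begin{equation}\label{miss}
\exp\big(-\lfloor x_i/t\rfloor F(t)\big)\le\exp\big(-x_i/(40\ell)\big).
\end{equation}
Outside a negligible event, all iterations in $W_k$ therefore use the target $f_m$. They then agree with the version of the SRP that runs Steps 2--7 on the same replications with the target fixed at $f_m$. It suffices to analyse that version, and we do so from now on.

In Step 2, give the candidate $t$ the value $F(t)/t\le1/\ell$. Let the error of a test be the distance between score and value. If $b\ge t$, then (\ref{test}) follows from Lemma \ref{conc} with $a=2/b$ and $v=2/(b\ell)$. If $b<t$, the error is below $1/b$. It can then exceed $y/\ell$ only when $yb<\ell$, and in that case (\ref{test}) is trivial. By Lemma \ref{tour} with $1/80$ in place of $y$, outside a negligible event the last score of Step 2 lies in $[1/(40\ell),2/\ell]$ for all $i\in W_k$. Then
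\begin{equation}\label{scale}
\ell\le\hat\ell_i\le80\ell\qquad(i\in W_k).
\end{equation}
We condition on outcomes of Step 2 that satisfy (\ref{scale}). This fixes $K$, $M$, $R$, $T$ and the $K_i$. Every block used has $B^j\le\eta\ell$, and $B^K>\eta\ell/(80B)$. Put $\bar K=\ln\ell/\ln B$. Since $80/\eta\le B$, we have $\bar K-2<K\le K_i\le\bar K$.

\emph{Short restart times.} Suppose that $K\ge1$. Give the block $I_j$ the value $\mu_j=\max_{I_j}\rho$, and let the error of a test be $\max_{I_j}|\hat\rho-\rho|$. Let $\mu^*=\max_{j\le K}\mu_j$ be attained at a time $t^*\in I_{j^*}$.

By Lemmas \ref{pool} and \ref{tour}, the tournament of Step 5 attains the accuracy $u/\ell$ except with probability $C\exp(-c_0\eps^2n/(M\ell))$. Here $C$ and $c_0\in(0,1]$ do not depend on $\gamma$. We choose $\gamma=c_0$. Since $M\le\gamma\ln\ell+1$, this probability is at most
\begin{equation}\label{err1}
C\exp\Big(-\frac{\eps^2n}{\ell\,(\ln\ell+1/c_0)}\Big).
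\end{equation}

Each pilot has budget at least $cn/\ln\ell\ge cn/\ln n$. By Lemmas \ref{pool} and \ref{design}, outside a negligible event the $J$ fitted designs of the block $I_{j^*}$ satisfy (\ref{gooddesign}). We condition on outcomes of all pilots for which this is so. The pooled estimates of different blocks are now independent. Lemma \ref{pool} applies to each of them with $b_i=d_i/\bar K$ and $b=n/\bar K$, because $b_i\ge\ell/\eta$ by (\ref{large}). By point 2 of that lemma at $t^*$, the pooled score of $I_{j^*}$ is at least $\mu^*-y/\ell$, except with probability
\begin{equation}\label{err2}
\exp\Big(-(1-O(\eta))\frac{\eps^2n}{\ell\ln\ell}\Big).
\end{equation}

Call $I_j$ overrated if its pooled score exceeds $\mu_j+u/\ell$. Point 1 of Lemma \ref{pool} holds for arbitrary designs, and $\bar K\le3K$. So each block is overrated with probability at most $4e^{-cz}$, where $z=\eps^2n/(K\ell)\ge A$. For large $A$, the probability that at least $M$ blocks are overrated is at most
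$$
2^K(4e^{-cz})^{\gamma K}\le e^{-c\gamma zK/2}=e^{-c\gamma\eps^2n/(2\ell)} .
$$
This event is negligible.

Outside these events, some block that enters the tournament has value at least $\mu^*-(y+u)/\ell$. This is clear if $I_{j^*}$ enters. If it does not, all $M$ entrants have pooled score at least $\mu^*-y/\ell$, and one of them is not overrated. Hence the score $\mu'$ of the proposal $t'$ satisfies
\begin{equation}\label{short}
\mu'\ge\mu^*-(y+3u)/\ell,\qquad\rho(t')\ge\mu'-u/\ell .
\end{equation}

\emph{Long restart times.} In Step 6 we have $R\ge cn/\ell$ and $\ell\le T\le C\ell\ln n$. For the analysis, define $\hat F(t)$ and $\hat m(t)$ for all real $t$ from the uncensored sample $\tau_1,\dots,\tau_R$. Reaching an integer time $t$ costs exactly $R\hat m(t)$. By Lemma \ref{shape}, $m(t)\ge c_1\ell$ for $t\ge B^K$, where $c_1=\eta/(160B)$.

Let $t_1$ be the largest real number in $[0,T]$ with $m(t_1)\le(1+4y)\ell$, and put $\zeta=c_1u/4$. We claim that, outside a negligible event,
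\begin{equation}\label{uniform}
\sup_t|\hat F(t)-F(t)|\le\zeta,\qquad\sup_{t\le t_1}|\hat m(t)-m(t)|\le\zeta\ell .
\end{equation}
The first bound follows from Lemma \ref{conc} with $V_i=1/R$ and $U_i=\tau_i$. For the second, let $U_i=\min(\tau_i,t_1)$ and $V_i=U_i/R$. For $t\le t_1$,
$$
\min(\tau_i,t)=\int_0^1U_i1_{\{U_i\le t/\xi\}}\,d\xi ,
$$
so the second supremum is at most the variable $Z$ of Lemma \ref{conc}. By point 3 of Lemma \ref{shape}, we may take $a=T/R$ and $v=(2\ell^2+8y\ell T)/R$. The probability of failure is then at most $4\exp(-c\min\{y^2R,\,y\ell R/T\})$. This proves the claim.

Assume (\ref{uniform}). Every integer $t\in[B^K,t_1]$ is reached, because $R\hat m(t)\le2\ell R\le\eta d_k$. For such $t$ we have $\hat m(t)\ge c_1\ell/2$, and (\ref{ratio}) gives
\begin{equation}\label{long1}
|\hat\rho(t)-\rho(t)|\le u/\ell\qquad(B^K\le t\le t_1).
\end{equation}
If $t_1<t\le T$, then $m(t_1)=(1+4y)\ell$. Therefore
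\begin{equation}\label{long2}
\hat\rho(t)\le\frac1{\hat m(t_1)}\le\frac1{(1+3y)\ell}\qquad(t_1<t\le T).
\end{equation}

\emph{The output.} By (\ref{large}), $e^{1-T/\ell}\le e/d_k\le u$. Point 4 of Lemma \ref{shape} thus gives an integer $t_0\le T$ with $\rho(t_0)\ge(1-u)/\ell$. If $t_0<B^K$, then $K\ge1$ and $\mu^*\ge\rho(t_0)$, so (\ref{short}) gives $\mu'\ge(1-y-4u)/\ell$. If $t_0\ge B^K$, then $m(t_0)\le\ell/(1-u)\le(1+4y)\ell$, so $t_0\le t_1$. By (\ref{long1}), the score of $t''$ is then at least $(1-2u)/\ell$. In both cases the score of $\hat\sigma_k$ is at least
$$
\frac{1-y-4u}{\ell}\ge\frac{1-1.4y}{\ell}>\frac1{(1+3y)\ell},
$$
where we used $y\le1/10$. By (\ref{long2}), the selected proposal is either $t'$ or a time $t''\in[B^K,t_1]$. Hence, by (\ref{short}) or (\ref{long1}),
$$
\rho(\hat\sigma_k)\ge\frac{1-y-5u}{\ell}=\frac1{(1+\eps)\ell}.
$$
We have excluded the events in (\ref{err1}) and (\ref{err2}) and at most $C$ negligible events. Adding their probabilities proves the theorem.
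\end{proof}

We can now prove the main result. We set $L(\infty)=\EE[\tau]=\lim_{t\to\infty}L(t)$, which corresponds to never restarting.

\begin{thm}\label{main}
Let $\theta\in(0,1)$. There are parameters $\eta,\gamma$ and a constant $C$, depending only on $\theta$, such that the SRP has the following properties for every MHA.
\begin{enumerate}
\item For all $0<\eps\le1/C$ and $n\ge1$,
$$
\PP(N_\eps>n)\le C\exp\Big(-\frac{(1-\theta)\,\eps^2n}{\ell\,(\ln\ell+C+C\eps\ln n)}\Big).
$$
\item If $\ell\ge C$, $0<\eps\le1/C$ and $e^{-\ell}\le\delta\le1/C$, then
$$
\PP\Big(N_\eps>(1+\theta)\,\frac{\ell\ln\ell}{\eps^2}\ln\frac1\delta\Big)\le\delta .
$$
\item With probability one, $L(\hat\sigma_k)\to\ell$. If $L$ has a unique minimum point in $\mathbb N\cup\{\infty\}$, then $\hat\sigma_k$ converges to it.
\item With probability one, $\hat p_k(t)\to p(t)$ for every $t\in\mathbb N$. Moreover, unless $g\equiv\infty$, the time $\hat t_k$ is a global minimum point of $g$ for all large $k$.
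\end{enumerate}
\end{thm}

\begin{proof}
$\mathbf{1.}$ Take $\gamma$ from Theorem \ref{oneiter}, with $\eta$ so small that the factor $1-O(\eta)$ there is at least $1/2$. Let $k\ge J$ be the largest index with $(1+5\eta)n_k/(1-\eta)\le n$. If there is none, then $n\le C$ and the claim is trivial. By Remark \ref{cost}, the event $N_\eps>n$ implies that $L(\hat\sigma_i)>(1+\eps)\ell$ for some $i\ge k$.

The function $\Phi(x)/\sqrt x$ increases for $x\ge e^2$, and $n_k\ge3/\eta>e^2$. Thus $\Phi(n_{k+i})\ge(1+\eta)^{i/2}\Phi(n_k)$. If $\Phi(n_k)\ge1$, summing the bounds of Theorem \ref{oneiter} gives
$$
\PP(N_\eps>n)\le Ce^{-(1-O(\eta))\Phi(n_k)} .
$$
If $\Phi(n_k)<1$, this inequality is trivial. Since $(1-O(\eta))n\le n_k\le n$, we have $\Phi(n_k)\ge(1-O(\eta))\Phi(n)$. We now fix $\eta$ so small that point 1 holds with $\theta/8$ in place of $\theta$, and call the resulting constant $C_2$.

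$\mathbf{2.}$ Let $n=(1+\theta)\eps^{-2}\ell\ln\ell\ln(1/\delta)$. Then $n\le2\eps^{-2}\ell^3$, so $\eps\ln n\le3\eps\ln\ell+2$. For large $\ell$ and small $\eps$, it follows that $\ln\ell+C_2+C_2\eps\ln n\le(1+\theta/8)\ln\ell$. Also,
$$
\frac{(1-\theta/8)(1+\theta)}{1+\theta/8}\ge1+\frac\theta2 .
$$
Hence $\PP(N_\eps>n)\le C_2\delta^{1+\theta/2}$, which is at most $\delta$ for small $\delta$.

$\mathbf{3.}$ By point 1, $N_\eps$ is almost surely finite for every small rational $\eps>0$. This gives $L(\hat\sigma_k)\to\ell$. The second statement follows because $L$ is continuous on the compact set $\mathbb N\cup\{\infty\}$.

$\mathbf{4.}$ The bound (\ref{miss}) holds whenever $x_i\ge8\ell$, so almost surely the target eventually equals $f_m$. The estimate $\hat p_k$ uses at least $\lfloor\sqrt{x_k}\rfloor$ replications, a number that grows exponentially, and $T_k\to\infty$. Hoeffding's inequality and the Borel--Cantelli lemma give $\hat p_k(t)\to p(t)$ for every $t$. Hence $g_k(t)\to g(t)$ in $(0,\infty]$.

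For $0<z\le1$ we have $z(1-z^{1/t})\le z\ln(1/z)/t\le1/(et)$. Thus $g(t)\ge et$ and $g_k(t)\ge et$. Choose $s$ with $g(s)<\infty$. For all large $k$, both $g$ and $g_k$ attain their minima only in the finite set $\{t:t\le g(s)+1\}$. Pointwise convergence on this set proves the claim.
\end{proof}

\section{Comparison with other procedures}\label{comparison}

We first compare the SRP with all procedures that use the MHA as a black box. Such a procedure may start, suspend and resume replications according to the fitness values observed, and it may randomize. In the next theorem it may also be given $f_m$, $\bar\ell$, $\eps$ and $\delta$. For an iterative procedure, $\sigma$ is the last restart time proposed within the allowed number of steps, so the theorem bounds $N_\eps$ from below. The proof uses the change-of-measure method of bandit theory \cite{MT,GMS}.

\begin{thm}\label{lower}
For every $\theta\in(0,1)$ there is $C$ with the following property. Let $\bar\ell\ge C$ and $0<\eps,\delta\le1/C$. Suppose that a procedure outputs a restart time $\sigma$ after at most
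$$
n=(1-\theta)\,\frac{\bar\ell\ln\bar\ell}{\eps^2}\ln\frac1\delta
$$
steps. Then there is an MHA with $\bar\ell/2\le\ell\le\bar\ell$ for which $\PP(L(\sigma)>(1+\eps)\ell)>\delta$.
\end{thm}

\begin{proof}
Fix $\eta\le1/20$, small in terms of $\theta$, and let $\eps\le\eta$. Put $h=1/\bar\ell$ and $\beta=2\eps/(1-8\eta)<1$. We use MHAs with two fitness values. Each is specified by its hazard $\PP(\tau=s\mid\tau\ge s)$. The reference MHA has constant hazard $h$. Let $\mathcal V$ be the set of integers in $[1/\eta,\eta^2\bar\ell]$. For $v\in\mathcal V$, the $v$-th alternative has hazard
$$
h_v(s)=\begin{cases}h\,(1+\beta s/v),&s\le v,\\ h,&s>v.\end{cases}
$$
Let $\PP_0$ and $\PP_v$ be the corresponding laws of the observations and of the output.

For the $v$-th alternative,
$$
\rho(t)=h\,(1+\beta G(t)),\qquad G(t)=\frac1{m(t)}\sum_{s=1}^{\min(t,v)}p(s-1)\,\frac sv\in[0,1].
$$
In particular, $\bar\ell/2\le\ell\le\bar\ell$. For $s\le v/\eta$ we have $p(s)\ge1-2hs\ge1-2\eta$. It follows that $G(v)\ge\frac12-\eta$, that $G(t)\le\eta$ for $t\le\eta v$, and that $G(t)\le\eta/(1-2\eta)\le2\eta$ for $t\ge v/\eta$. On the event $E_v=\{\sigma\notin(\eta v,v/\eta)\}$ we therefore have
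$$
\frac{L(\sigma)}\ell\ge\frac{1+\beta(\frac12-\eta)}{1+2\eta\beta}\ge1+\frac\beta2\cdot\frac{1-6\eta}{1+2\eta}>1+\eps .
$$
Suppose, for a contradiction, that $\PP_v(E_v)\le\delta$ for all $v\in\mathcal V$.

Let $\nu(s)$ be the expected number of replications, under $\PP_0$, that execute their $s$-th step without an earlier success. Then $\sum_s\nu(s)\le n$. For $h\le h'$, the relative entropy of two Bernoulli laws satisfies
$$
\mathrm{kl}(h,h')=\int_h^{h'}\frac{x-h}{x(1-x)}\,dx\le\frac{(h'-h)^2}{2h(1-h')} .
$$
The chain rule for relative entropy gives
\begin{equation}\label{KLup}
\mathrm{KL}(\PP_0\|\PP_v)=\sum_{s\le v}\nu(s)\,\mathrm{kl}(h,h_v(s))\le\frac{h\beta^2}{2(1-2h)}\sum_{s\le v}\nu(s)\frac{s^2}{v^2}.
\end{equation}
The data processing inequality gives
\begin{equation}\label{KLlow}
\mathrm{KL}(\PP_0\|\PP_v)\ge\mathrm{kl}\big(\PP_0(E_v),\PP_v(E_v)\big)\ge\PP_0(E_v)\ln(1/\delta)-\ln2 .
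\end{equation}

We average over $v\in\mathcal V$ with weights $1/(vH)$, where $H=\sum_{v\in\mathcal V}1/v$. For large $\bar\ell$ we have $H\ge(1-\eta)\ln\bar\ell$. For any output $\sigma$, the values of $v$ for which $E_v$ fails have total weight at most $(1+2\ln(1/\eta))/H$. This is at most $\eta$ for large $\bar\ell$. Next, with $s_0=\max(s,\min\mathcal V)\ge1/\eta$,
$$
\sum_{v\in\mathcal V,\ v\ge s}\frac{s^2}{v^3}\le s^2\Big(\frac1{2s_0^2}+\frac1{s_0^3}\Big)\le\frac12+\eta .
$$
Thus (\ref{KLup}) and (\ref{KLlow}) yield
$$
(1-\eta)\ln\frac1\delta-\ln2\le\frac{h\beta^2n\,(\frac12+\eta)}{2(1-2h)H}\le(1+O(\eta))\frac{\eps^2n}{\bar\ell\ln\bar\ell}=(1+O(\eta))(1-\theta)\ln\frac1\delta .
$$
This is false when $\eta$ and $\delta$ are small in terms of $\theta$.
\end{proof}

We now turn to the RP of \cite{PS}. Call a procedure \emph{rectangular} if, at the end of iteration $k$, it has executed exactly the first $T_k$ steps of the first $r_k$ replications. Its output and its choice of $(r_{k+1},T_{k+1})$ may be arbitrary functions of these data and of a random seed. The RP is rectangular for every choice of its parameters. It remains so if $g$ is replaced by another criterion.

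\begin{thm}\label{rect}
Let $s\ge1$ be an integer. Let $\sigma$ be the last output of a rectangular procedure within pseudo-time $s^2$, with $\sigma=1$ if there is none. There is an MHA that satisfies (H1)--(H3), has $\ell\le8s$, and gives $\PP(L(\sigma)>2\ell)\ge1/9$.
\end{thm}

\begin{proof}
We again use two fitness values. First let $\tau=a$ with probability $q$ and $\tau=\infty$ otherwise, where $(a,q)$ is one of
$$
\big(1,\tfrac1{8s}\big),\qquad\big(4,\tfrac1{2s}\big),\qquad\big(s,\tfrac18\big),\qquad\big(4s,\tfrac12\big).
$$
For $t\ge a$ we have $L(t)=(a+(1-q)(t-a))/q$. So in all four cases $L(a)=8s$, and $L(t)>16s$ for $t\notin[a,3a]$. The intervals $[a,3a]$ of the first two laws are disjoint, and so are those of the last two.

Run the procedure on replications that never succeed. Let $r\times T$ be the last rectangle completed within pseudo-time $s^2$, with $r=T=0$ if there is none. Since $rT\le s^2$, one of the events $\{T<s\}$ and $\{r\le s\}$ has probability at least $1/2$ over the seed.

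For a seed in the first event, the procedure sees the same rectangles, and gives the same $\sigma$, under the last two laws. For one of these laws, $\PP(\sigma\notin[a,3a])\ge1/4$. For a seed in the second event, the same agreement holds under the first two laws, provided that the first $s$ replications never succeed. This has probability at least $1-sq\ge1/2$, independently of the seed. In either case, one of the four laws has $\PP(\sigma\notin[a,3a])\ge1/8$.

We perturb this law. For small $\xi>0$ and integer $t$, let $p(t)=e^{-\xi t^2}$ if $t<a$, and $p(t)=(1-q)e^{-\xi(t-a)}$ if $t\ge a$. Then (H1) and (H3) hold. For $t<a$ we have $1/g(t)\sim\xi t$ as $\xi\to0$, while $g(a)$ does not depend on $\xi$. For $t\ge a$ and small $\xi$, both $p(t)$ and $1-p(t)^{1/t}$ decrease strictly. So (H2) holds with $t_m=a$. Moreover, $\ell\le L(a)\le8s$.

As $\xi\to0$, the function $p$ converges pointwise to the unperturbed one. Choose $t_0$ such that the unperturbed $m(t_0)$ exceeds $16s$. Since $L(t)\ge m(t_0)$ for $t\ge t_0$, only finitely many strict inequalities need to be preserved. Hence, for small $\xi$, we still have $L(t)>16s\ge2\ell$ for all $t\notin[a,3a]$. Finally, the law of the first $s^2$ observations converges in total variation. Therefore $\PP(\sigma\notin[a,3a])\ge1/9$ for small $\xi$.
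\end{proof}

For fixed accuracy and confidence, Theorem \ref{main} bounds the pseudo-time of the SRP by order $\ell\ln\ell$. Theorem \ref{rect} shows that the worst case of the RP is at least of order $\ell^2$.

\section{Conclusions}

The optimal restart time of an MHA can be learned without knowing the optimal fitness value and without hypotheses on the failure probability. The SRP converges almost surely with respect to the expected optimization time itself. Theorems \ref{main} and \ref{lower} together determine the worst-case pseudo-time needed to reach accuracy $1+\eps$ with confidence $1-\delta$. It equals
$$
(1+o(1))\,\frac{\ell\ln\ell}{\eps^2}\,\ln\frac1\delta
$$
as $\ell\to\infty$ and $\eps,\delta\to0$, at arbitrary relative speeds subject to $\delta\ge e^{-\ell}$. To first order, it costs nothing to be ignorant of $f_m$, or to require that all later outputs remain accurate.

The parameters of the SRP were chosen for the proofs. The constant $C$ grows quickly as $\theta$ decreases, and we have not tested the procedure numerically. For $\delta<e^{-\ell}$, and for a fixed accuracy $\eps$, point 1 of Theorem \ref{main} still gives a bound, but we have not determined the exact leading term in those ranges.

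\end{document}
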